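# Monotone Additive Statistics under Risk Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent whose certainty equivalent is a monotone additive statistic can evaluate independent risks one at a time. We ask how far this extends to a group of such agents who share risk efficiently. If the members are risk-averse, the group's valuation is additive only when sharing in fixed proportions is always efficient. On gambles of range $R$ it is nevertheless within $o(R)$ of a monotone additive statistic, whose distribution of risk tolerance is the comonotone sum of the members' distributions. The error is $O(\log R)$ when tolerances have finite means, and we prove that this cannot be improved. Under regularity conditions on the tolerance distributions, the error on a sum of $n$ i.i.d. nonconstant gambles is $(\kappa+o(1))\log n$, for an explicit $\kappa$ that does not depend on the gamble. Without risk aversion, we characterize when the valuation is finite, and construct a pair of agents for whom it is finite but additivity fails in proportion to the stakes.

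## 1 Introduction

When can a group evaluate its risks one at a time? A partnership appraises projects separately, and a mutual insurer prices each line of business separately. Both would like the resulting choices to make sense when combined.

Mu, Pomatto, Strack and Tamuz (2024), henceforth MPST, identify the criteria that allow this. They show that the certainty equivalents that respect stochastic dominance and add over independent gambles are the averages of certainty equivalents with constant absolute risk aversion (CARA). They call these *monotone additive statistics*. Under continuity and responsiveness assumptions, they also show that an organization's separate choices never combine into a dominated outcome if and only if all of them maximize one such statistic.

A partnership, however, has no preference of its own. It divides each payoff among its members, and values a gamble $X$ by

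$$W(X)=\sup\{\Phi_1(X_1)+\dots+\Phi_m(X_m):\ X_1+\dots+X_m=X\},$$

where $\Phi_i$ is the certainty equivalent of member $i$. If every member has CARA preferences then so does the group, and risk tolerances add (Borch, 1962; Wilson, 1968). One might hope that the larger class of monotone additive statistics is also closed under risk sharing, so that the decentralization theorem of MPST applies to groups. We show that it is not, and measure the failure.

Suppose first that the members are risk-averse. Each is then described by a distribution of risk tolerance. Let $\Phi_*$ be the monotone additive statistic obtained by adding these distributions quantile by quantile. We show that $\Phi_*-W$ is non-negative and of smaller order than the stakes, and at most logarithmic in the stakes if tolerances have finite means (Theorem 1). Thus Wilson's theorem survives in the limit. But unless sharing in fixed proportions is always efficient, $W(X)<\Phi_*(X)$ for *every* nonconstant gamble, and $W$ is not additive (Theorem 2).

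Our main lower bound shows that the logarithm is unavoidable (Theorem 3). Suppose the tolerance distributions have compact support in $(0,\infty)$, each consists of atoms and a density, and at least one has no atoms. Then the sum $X^{*n}$ of $n$ independent copies of any nonconstant gamble satisfies

$$W(X^{*n})=n\Phi_*(X)-(\kappa+o(1))\log n,$$

where $\kappa$ is half of the total tolerance carried by the atoms. The theorem also covers singular distributions that have local dimensions. It implies that two managers who each act in the members' best interest can together give up a sure amount of about $\kappa\log n$.

Monotone additive statistics can also describe an agent who buys both insurance and lottery tickets. Such agents may gain without bound by betting against each other, and we give an exact condition for when they do not (Theorem 4). Even then approximate additivity can be lost. We construct two agents whose valuation is finite, and for whom the sure loss from separate decisions is a fixed fraction of the stakes (Theorem 5).

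### 1.1 Related Literature

Averages of CARA certainty equivalents were characterized by Goovaerts, Kaas, Laeven and Tang (2004) under a stronger monotonicity axiom than that of MPST. Later work treats vector-valued risks and monotonicity in risk (Whitmeyer, 2026a,b), and portfolio choice by a single agent (Xia, 2021). MPST aggregate time preferences by averaging the agents' statistics, a rule studied for gambles by Chambers and Echenique (2012). In that application all agents evaluate the same outcome, and additivity is automatic. Here the outcome is divided. The question of dominated combinations of choices goes back to Rabin and Weizsäcker (2009).

Up to sign, $W$ is the inf-convolution of risk measures. Barrieu and El Karoui (2005) extend the CARA result to agents whose risk measures are dilations of a common convex one. This is essentially the sufficiency part of Theorem 2, and is the closest earlier result we know. Jouini, Schachermayer and Touzi (2008) prove that efficient allocations exist for concave law-invariant criteria, and solve particular cases. Knispel, Laeven and Svindland (2016) study pools in which the number of agents grows with the number of risks. Our group is fixed. We know of no earlier identification of $\Phi_*$, or of bounds on the failure of additivity, for heterogeneous monotone additive statistics.

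Our proofs borrow from universal data compression. The upper bound leads to the normalizing sum of Shtarkov (1987). The lower bound uses the distinguishability argument of Rissanen (1984); see also Clarke and Barron (1990). Its averaging over blocks resembles the block approximations of entropic optimal transport (Carlier, Pegon and Tamanini, 2023).

We set up the model in §2, study risk-averse groups in §3, and turn to mixed risk attitudes in §4. The main ideas are explained in §5, and the remaining proofs are in the appendix.

## 2 Risk Sharing

A *gamble* is a bounded random variable on a nonatomic probability space $(\Omega,\mathcal F,P)$. Its *range* is $\max[X]-\min[X]$, where the extrema are essential. We write $\ge_1$ for first-order stochastic dominance.

A *statistic* assigns a number to the distribution of each gamble, and assigns $c$ to the constant $c$. It is *monotone* if it respects $\ge_1$, and *additive* if it adds over independent gambles. Let

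$$K_a(X)=\frac1a\log\mathbb E[e^{aX}],$$

with $K_{-\infty}$, $K_0$ and $K_\infty$ the minimum, the mean and the maximum. By Theorem 1 of MPST, the monotone additive statistics are the maps $\Phi=\int K_a\,d\mu(a)$, where the *mixing measure* $\mu$ is a probability measure on $\overline{\mathbb R}=[-\infty,\infty]$. By their Proposition 5, $\Phi$ is *risk-averse*, meaning $\Phi\le\mathbb E$, if and only if $\mu$ is supported on $[-\infty,0]$.

### 2.1 Risk Tolerance

For $t\in[0,\infty]$ let $C_t=K_{-1/t}$ be the CARA certainty equivalent with *risk tolerance* $t$. It is non-decreasing in $t$, with $C_0=\min$ and $C_\infty=\mathbb E$. Let $D$ denote relative entropy. For $t<\infty$ the Gibbs variational formula states that

$$C_t(X)=\inf_{Q:\,D(Q\|P)<\infty}\big\{\mathbb E_Q[X]+tD(Q\|P)\big\}.\tag{1}$$

For $t>0$ the infimum is attained by the *tilted measure*, whose density is proportional to $e^{-X/t}$. From (1), or from $C_t\le\mathbb E$ if some tolerance is infinite, we obtain

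$$\sum_iC_{t_i}(X_i)\le C_{\sum_it_i}\Big(\sum_iX_i\Big).\tag{2}$$

### 2.2 Group Valuation and Combined Choices

A *group* consists of $m\ge2$ monotone additive statistics $\Phi_1,\dots,\Phi_m$. An *allocation* of $X$ is a list of gambles $X_1,\dots,X_m$ whose sum has the distribution of $X$. This allows randomized contracts. The *valuation* $W(X)$ is the supremum of $\sum_i\Phi_i(X_i)$ over allocations. Since sure transfers move certainty equivalents one for one, the maximizing allocations are the Pareto efficient ones.

Clearly $W(X+c)=W(X)+c$. The valuation is monotone, since a dominating gamble can be coupled above an allocation and the excess given to one member. It is superadditive over independent gambles, since independent allocations can be added. Hence either $W(0)=\infty$, in which case $W$ is identically infinite, or $W(0)=0$, in which case $W$ is a monotone statistic. In the latter case we say that $W$ is *finite*, and define the *gain from pooling* independent versions of $X$ and $Y$ by

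$$\Gamma(X,Y)=W(X+Y)-W(X)-W(Y)\ge0.$$

This gain measures exactly the cost of delegating two independent decisions to managers who each maximize $W$.

**Proposition 1.** *Suppose $W$ is finite. Fix the distributions of $X'$ and $Y'$, and let $c>0$. Then $c<\Gamma(X',Y')$ if and only if there are independent pairs $(X,X')$ and $(Y,Y')$ with*

$$W(X)>W(X'),\qquad W(Y)>W(Y'),\qquad X'+Y'\ge_1X+Y+c.$$

*Proof.* These conditions give $W(X'+Y')\ge W(X)+W(Y)+c>W(X')+W(Y')+c$. Conversely, let $2\varepsilon=\Gamma(X',Y')-c>0$. Take $Y$ to be the constant $W(Y')+\varepsilon$, and let $X$ be distributed as $X'+Y'-W(X'+Y')+W(X')+\varepsilon$. ∎

## 3 Risk-Averse Groups

In this section every member is risk-averse. We can then write

$$\Phi_i=\int_{[0,\infty]}C_t\,d\nu_i(t)=\int_0^1C_{t_i(u)}\,du,$$

where $\nu_i$ is the member's *tolerance distribution* and $t_i\colon(0,1)\to[0,\infty]$ is its quantile function. Let $\bar t=\sum_i\int t\,d\nu_i(t)$ be the total mean tolerance.

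### 3.1 A Representative Statistic

Define

$$t_*(u)=t_1(u)+\dots+t_m(u),\qquad\Phi_*=\int_0^1C_{t_*(u)}\,du.$$

This is a monotone additive statistic. Integrating (2) shows that $W\le\Phi_*$, so $W$ is finite.

**Theorem 1.** *For every risk-averse group and every gamble $X$ of range at most $R$,*

$$0\le\Phi_*(X)-W(X)\le\sum_{i=1}^m\int_{(0,\infty)}\min\Big\{R,\ t\log\big(6+8\sqrt{R/t}\big)\Big\}\,d\nu_i(t).$$

*As $R\to\infty$ the right-hand side is $o(R)$. If $\bar t<\infty$, it is at most $\frac12\bar t\log R+O(1)$.*

In particular $W(X^{*n})/n\to\Phi_*(X)$, so $\Phi_*$ is the only additive statistic within $o(R)$ of $W$. Since $\Phi_*$ is additive, the gain from pooling two gambles of range at most $R$ is at most twice the bound in the theorem.

### 3.2 Exact Additivity

**Theorem 2.** *For a risk-averse group, the following are equivalent.*

1. *$W$ is additive.*
2. *$W(X)=\Phi_*(X)$ for some nonconstant gamble $X$.*
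3. *There is a probability vector $(\lambda_i)$ such that $t_i\ge\lambda_it_*$ almost everywhere for every $i$, where $0\cdot\infty=0$.*

*In this case $W=\Phi_*$, and the allocation $X_i=\lambda_iX$ is efficient for every $X$.*

When tolerances are finite, the third condition says that $t_i=\lambda_it_*$, so the members are identical up to scale. A group that violates the condition loses an amount proportional to $n$ by sharing $n$ copies of a nonconstant gamble through $n$ separate contracts.

This loss can account for nearly all of the risk premium. Let $\delta\in(0,1)$ and

$$\Phi_1=C_1,\qquad\Phi_2=\delta\min+(1-\delta)\mathbb E,\qquad\text{so that}\qquad\Phi_*=\delta C_1+(1-\delta)\mathbb E.$$

Suppose $X=X_1+X_2$ is nonconstant with range at most $\delta$. Its tilted measure $Q$ at $t=1$ satisfies $Q\ge(1-\delta)P$, and so $\Phi_2(X_2)\le\mathbb E_Q[X_2]$. By (1) it follows that $W(X)=C_1(X)$. The group thus demands the premium $\mathbb E[X]-C_1(X)$ for one copy, but only $\delta$ times as much per copy in the limit.

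Now shift $X$ so that $C_1(X)<0<\Phi_*(X)$. Each member rejects any number of copies of this bet, as Samuelson (1963) argued one should. Together they reject one copy, however it is divided. Yet together they accept sufficiently many.

### 3.3 A Logarithmic Lower Bound

The *local dimension* of $\nu_i$ at $t$, when the limit exists, is

$$d_i(t)=\lim_{\varepsilon\to0}\frac{\log\nu_i([t-\varepsilon,t+\varepsilon])}{\log\varepsilon}.$$

It equals $0$ at an atom, and $1$ almost everywhere with respect to the absolutely continuous part of $\nu_i$.

**Theorem 3.** *Suppose that each $\nu_i$ has compact support in $(0,\infty)$ and has a local dimension $\nu_i$-almost everywhere, and that at least one $\nu_i$ is absolutely continuous. Let*

$$\kappa=\frac12\sum_{i=1}^m\int t\,\frac{1-d_i(t)}{1+d_i(t)}\,d\nu_i(t).$$

*Then for every nonconstant gamble $X$, as $n\to\infty$,*

$$W(X^{*n})=n\Phi_*(X)-(\kappa+o(1))\log n,\qquad\Gamma(X^{*n},X^{*n})=(\kappa+o(1))\log n.$$

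For example, pair a CARA agent of tolerance $1$ with an agent whose tolerance is uniform on $[\varepsilon,2\varepsilon]$. Then $\kappa=\frac12$ and $\bar t=1+\frac32\varepsilon$. Hence neither the logarithm nor the coefficient $\frac12$ in Theorem 1 can be improved. By Proposition 1, this group can lose an arbitrarily large sure amount through just two separate decisions.

The assumption of absolute continuity cannot simply be dropped.

**Proposition 2.** *Suppose each $\nu_i$ has finite support in $(0,\infty)$, and let $N$ be the number of values of $t_*$. Then $\Phi_*(X)-W(X)\le\bar t\log N$ for every gamble $X$.*

## 4 Groups with Mixed Risk Attitudes

### 4.1 Side Bets

Now let the mixing measures $\mu_i$ be arbitrary. For $x\ge0$, and with $1/\infty=0$, define

$$\psi_i(x)=\int_{(0,\infty]}\Big(x-\frac1a\Big)^+d\mu_i(a),\qquad\phi_i(x)=\int_{[-\infty,0)}\Big(x-\frac1{|a|}\Big)^+d\mu_i(a).$$

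To first order in $L$, member $i$ values a prize $Lx$ of probability $e^{-L}$ at $L\psi_i(x)$. She would pay $L\phi_i(x)$ to avoid a loss of the same size and probability.

**Theorem 4.** *The valuation $W$ is finite if and only if*

$$\sum_i\psi_i\Big(\sum_{j\ne i}\tau_j\Big)\le\sum_i\phi_i(\tau_i)\qquad\text{for all }\tau\in\mathbb R^m_+.\tag{3}$$

It is therefore enough to test sweepstakes in which, with small probability, one member collects the stakes of all the others. For $m=2$ the condition is $\psi_1\le\phi_2$ and $\psi_2\le\phi_1$. This case restates the comparison of risk attitudes in Proposition 6 of MPST.

Theorem 4 also determines the monotone additive statistics $\Psi$ that satisfy $\Psi\ge W$. These are the ones for which (3) holds after the member $X\mapsto-\Psi(-X)$ is added to the group. They in turn determine the limiting valuation.

**Proposition 3.** *If $W$ is finite, then $\lim_nW(X^{*n})/n$ is the minimum of $\Psi(X)$ over all monotone additive statistics $\Psi\ge W$.*

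This is a routine consequence of the methods of MPST, whose working paper version gives a similar representation for sub-additive statistics.

### 4.2 A Linear Lower Bound

For a risk-averse group, a single statistic attains the minimum in Proposition 3 for all gambles. This can fail once one member has mixed risk attitudes.

**Theorem 5.** *The group*

$$\Phi_1=\tfrac12K_{-1/3}+\tfrac12K_{1/3},\qquad\Phi_2=\tfrac12K_{-1}+\tfrac12K_{-1/2}$$

*has a finite valuation. For $L\ge1$, let $X$ pay $2L$ with probability $e^{-L}$, let $Y$ pay $-5L$ with probability $e^{-L}$, and let both pay zero otherwise. Then for every $n\ge1$,*

$$\Gamma(X^{*n},Y^{*n})\ge n\,(L/2-6).$$

*Consequently the limiting valuation is not additive, and no additive statistic is uniformly within $o(R)$ of $W$ on gambles of range $R$.*

Linear growth is the worst possible, since $\Gamma$ is at most the sum of the two ranges. The first member belongs to the two-parameter family that MPST characterize by betweenness, and the second is risk-averse.

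The gain arises because the second member insures part of the rare loss $Y$. Having accepted one rare loss, she charges only a bounded amount for another of the same size and probability. She can therefore cheaply enlarge the prize in $X$, which the first member values highly.

## 5 Overview of the Proofs of Theorems 1 and 3

A CARA agent's evaluation of a large gamble is governed by outcomes near the mean of the tilted measure. Different tolerances attend to different outcomes, so a single contract can treat them differently. Near the tilted mean for tolerance $t_*(u)$, our contract gives member $i$ the marginal share $t_i(u)/t_*(u)$, as Wilson's rule would.

The cost of patching these rules together is controlled by a truncation of $\mathbb E[e^{I(X)}]$, where $I$ is the rate function of $X$. This is the total mass of the upper envelope of the tilted densities. On a bounded set of tilts it is $O(\sqrt R)$, which gives the term $\frac12\log R$.

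The lower bound must hold for all contracts, and comes from (1). Evaluating (1) at the tilted measure $Q_u$ for tolerance $t_*(u)$ gives $W\le\Phi_*$. But on an interval $J$ where $t_i$ is nearly constant, we may instead use the average of the $Q_u$ for member $i$. This leaves her expected payoff unchanged, and lowers the entropy term by the information that the outcome carries about $u$. With $n$ risks that information is about $\log(|J|\sqrt n)$. At local dimension $d$ we can afford $|J|\approx n^{-d/(1+d)}$, and

$$\frac12-\frac d{1+d}=\frac12\cdot\frac{1-d}{1+d}.$$

# Appendix

## A Proof of Theorem 1

We may assume that $X$ is nonconstant and $\mathbb E[X]=0$. Let $b=\min[X]\in[-R,0)$.

### A.1 The Rate Function

Let $\Lambda(a)=\log\mathbb E[e^{-aX}]$. The tilted mean $-\Lambda'(a)$ has a negative derivative and maps $[0,\infty)$ onto $(b,0]$. Let $\alpha$ be its inverse, extended by $\alpha=0$ on $(0,\infty)$, and put

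$$I(x)=\int_x^0\alpha(y)\,dy.$$

Differentiating shows that $I(x)=-\alpha(x)x-\Lambda(\alpha(x))$ for $x>b$. Markov's inequality then gives $P[X\le x]\le e^{-I(x)}$. Hence $I(X)$ is almost surely finite and

$$P[I(X)>r]\le e^{-r}\qquad(r\ge0).\tag{4}$$

If $\alpha(x)=1/t$, the same identity gives $C_t(X)=x+tI(x)$. Equivalently,

$$C_t(X)=-\int_b^0\big(1-t\alpha(y)\big)^+dy,\tag{5}$$

and this also holds for $t=0$.

**Lemma 1.** *For $b<x<x'\le0$,*

$$\mathbb E\big[e^{I(X)};\,x\le X\le x'\big]\le e\Big(1+2\sqrt{(\alpha(x)-\alpha(x'))(x'-x)}\Big).$$

*Proof.* Let $N$ be the square root, rounded up. Divide $[x,x']$ into $N$ intervals of equal length, and also into $N$ intervals over which $\alpha$ falls by equal amounts. The common refinement has at most $2N-1$ pieces. Each piece $[y,y']$ satisfies $(\alpha(y)-\alpha(y'))(y'-y)\le1$, so for $z\in[y,y']$,

$$I(z)\le I(y')+\alpha(y')(y'-z)+1=-\alpha(y')z-\Lambda(\alpha(y'))+1.$$

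Since $\mathbb E[e^{-aX-\Lambda(a)}]=1$, each piece contributes at most $e$. ∎

### A.2 The Contract

The sets $\{u:t_i(u)=\infty\}$ are nested. We label the members so that $\{t_1=\infty\}=\{t_*=\infty\}$. The next lemma is a version of the standard description of comonotone functions (Denneberg, 1994).

**Lemma 2.** *There are continuous non-decreasing functions $\theta_i\colon[0,\infty)\to[0,\infty)$ with $\sum_i\theta_i(T)=T$, such that $\theta_i(T)\le t_i(u)$ if $T\le t_*(u)$, and $\theta_i(T)\ge t_i(u)$ if $T\ge t_*(u)$.*

*Proof.* The origin and the vectors $(t_i(u))_i$ with $t_*(u)<\infty$ form a totally ordered subset of $\mathbb R^m_+$. Its closure is also totally ordered. Parametrize the closure by the sum of the coordinates, and fill the gaps by linear interpolation. If the resulting curve is bounded, continue it from its endpoint in the direction of the first coordinate. When $t_*(u)<\infty$, the curve passes through $(t_i(u))_i$. When $t_*(u)=\infty$ it lies below this vector, because $t_1(u)=\infty$. ∎

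Define marginal shares by $g_i(y)=\alpha(y)\,\theta_i(1/\alpha(y))$ for $b<y<0$. For $y\ge0$ let $g_1(y)=1$, and $g_i(y)=0$ for $i\ne1$. These shares are non-negative and sum to one. Give member $i$ the payoff $f_i(X)$, where

$$f_i(x)=\int_0^xg_i(y)\,dy.$$

For $t<\infty$ define

$$k_i(t)=-\int_b^0(g_i-t\alpha)^+dy,\qquad\ell_i(t)=k_i(t)-C_t(f_i(X)),$$

and let $\ell_i(\infty)=0$. Then $\ell_i(0)=0$, as $k_i(0)=f_i(b)$. Also $\ell_i\le R$, as $k_i\le0$ and $f_i(X)\ge b$.

**Lemma 3.** $\displaystyle\Phi_*(X)-W(X)\le\sum_i\int_0^1\ell_i(t_i(u))\,du.$

*Proof.* It suffices to show that for every $u$,

$$\sum_i\big[C_{t_i(u)}(f_i(X))+\ell_i(t_i(u))\big]\ge C_{t_*(u)}(X).$$

Suppose $t_*(u)<\infty$, and fix $y\in(b,0)$. By Lemma 2 the numbers $g_i(y)-t_i(u)\alpha(y)$ are all non-negative or all non-positive. Their sum is $1-t_*(u)\alpha(y)$. Hence $\sum_ik_i(t_i(u))=C_{t_*(u)}(X)$ by (5), as required.

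Suppose $t_*(u)=\infty$. If $t_i(u)=\infty$, the $i$th term equals $\mathbb E[f_i(X)]$. Otherwise it equals $k_i(t_i(u))$, which is zero by Lemma 2. In that case $i\ne1$, so $f_i\le0$. Thus every term is at least $\mathbb E[f_i(X)]$, and the sum is at least $\mathbb E[X]=C_\infty(X)$. ∎

### A.3 Bounding the Loss

Fix $i$ and $t\in(0,\infty)$, and let $s(x)=f_i(x)+tI(x)-k_i(t)$. Then

$$e^{\ell_i(t)/t}=\mathbb E\big[e^{I(X)-s(X)/t}\big].\tag{6}$$

For $x\le0$ we have

$$s(x)=\int_x^0(t\alpha-g_i)^+dy+\int_b^x(g_i-t\alpha)^+dy,\tag{7}$$

and for $x>0$ we have $s(x)\ge s(0)$. In particular $s\ge0$.

Define $x_0$ by $\alpha(x_0)=2/t$. We split the expectation in (6) into three parts.

- On $\{X>0\}$ we have $I(X)=0$, so this event contributes at most $1$.
- By Lemma 1, $\mathbb E[e^{I(X)};\,x_0\le X\le0]\le e(1+2\sqrt{2R/t})$.
- Below $x_0$ we have $g_i\le1\le t\alpha/2$, and so $s(x)\ge s(x_0)+\frac t2(I(x)-I(x_0))$. Integrating (4) gives $\mathbb E[e^{I(X)/2};\,I(X)>r]\le2e^{-r/2}$. Taking $r=I(x_0)$, the event $\{X<x_0\}$ contributes at most $2e^{-s(x_0)/t}$.

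Since $3+e<6$ and $2\sqrt2\,e<8$, we obtain

$$\ell_i(t)\le t\log\big(6+8\sqrt{R/t}\big).\tag{8}$$

With Lemma 3 this proves the inequality in the theorem. The bound is $o(R)$ by bounded convergence. For $R\ge1$ the integrand is at most $\frac t2\log R+t\log(6+8/\sqrt t)$, and the second term is integrable if $\bar t<\infty$. ∎

The same three estimates give a refinement that we use below. If $[x,x']\subset(x_0,0)$ and $s\ge\sigma$ outside $[x,x']$, then

$$e^{\ell_i(t)/t}\le e\Big(1+2\sqrt{(\alpha(x)-\alpha(x'))(x'-x)}\Big)+e^{-\sigma/t}\big(6+8\sqrt{R/t}\big).\tag{9}$$

## B Proof of Theorem 2

If the third condition holds, then for almost every $u$,

$$C_{t_i(u)}(\lambda_iX)\ge C_{\lambda_it_*(u)}(\lambda_iX)=\lambda_iC_{t_*(u)}(X).$$

So the proportional allocation attains $\Phi_*(X)$, and $W=\Phi_*$ is additive. If $W$ is additive, then $W(X)=W(X^{*n})/n\to\Phi_*(X)$ by Theorem 1, which gives the second condition.

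Assume the second condition. Choose allocations $(X_i^k)_i$ of $X$, with sums $X^k$, such that $\sum_i\Phi_i(X_i^k)\to\Phi_*(X)$. By (2) the functions

$$\Delta_k(u)=C_{t_*(u)}(X)-\sum_iC_{t_i(u)}(X_i^k)$$

are non-negative, and their integrals tend to zero. Passing to a subsequence, $\Delta_k\to0$ pointwise on a set $U$ of full measure. Let

$$U_i=\{u\in U:\ t_*(u)>0,\ t_i(u)<\infty\}.$$

We claim that $t_i/t_*$ is constant on $U_i$.

Fix $u\in U_i$ and write $t=t_i(u)$, $T=t_*(u)$. Let $Q^k$ have density proportional to $e^{-X^k/T}$, so that $Q^k=P$ if $T=\infty$. These densities are bounded away from zero uniformly in $k$. With $\infty\cdot0=0$,

$$\Delta_k(u)=\sum_j\Big(\mathbb E_{Q^k}[X_j^k]+t_j(u)D(Q^k\|P)-C_{t_j(u)}(X_j^k)\Big).$$

Every term is non-negative by (1), so the $i$th term tends to zero.

If $t=0$, this term is $\mathbb E_{Q^k}\big[X_i^k-\min[X_i^k]\big]$. If $t>0$, it is $tD(Q^k\|\tilde Q^k)$, where $\tilde Q^k$ has density proportional to $e^{-X_i^k/t}$. Pinsker's inequality then shows that $d\tilde Q^k/dQ^k\to1$ in $P$-probability. In both cases there are constants $c_k$ such that

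$$X_i^k-\frac tTX^k-c_k\to0\quad\text{in probability}.$$

If two points of $U_i$ gave different ratios $t/T$, subtracting would yield constants $c_k'$ with $X^k-c_k'\to0$ in probability. This is impossible, as every $X^k$ has the same nondegenerate distribution. The claim follows.

If some $u_0\in U$ has $0<t_*(u_0)<\infty$, let $\lambda_i=t_i(u_0)/t_*(u_0)$. Then $t_i\ge\lambda_it_*$ holds on $U_i$ by the claim, and trivially on $U\setminus U_i$. Otherwise $t_*\in\{0,\infty\}$ on $U$. With the labeling of §A.2 we then have $t_1=t_*$ on $U$, and we take $\lambda_1=1$. ∎

## C Proof of Theorem 3

Assume $\mathbb E[X]=0$, let $R$ be the range of $X$, and keep the notation of §A for $X$. Define the non-decreasing function $x(u)$ by $\alpha(x(u))=1/t_*(u)$. We prove the expansion of $W(X^{*n})$. The formula for $\Gamma$ follows by applying it to $n$ and $2n$.

### C.1 Regular Points

Since $t_i$ is monotone, for $t=t_i(u)$ we have

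$$|t_i(v)-t|\le\varepsilon\quad\Longrightarrow\quad|v-u|\le\nu_i([t-\varepsilon,t+\varepsilon]).\tag{10}$$

Let $B_k(t)$ be the half-open dyadic interval of length $2^{-k}$ that contains $t$. Call $u$ *regular* if

- every $t_i$ is differentiable at $u$, and $t_*'(u)>0$;
- for every $i$, the dimension $d=d_i(t_i(u))$ exists and $\nu_i(B_k(t_i(u)))=2^{-k(d+o(1))}$ as $k\to\infty$.

**Lemma 4.** *Almost every $u$ is regular. At a regular $u$ we have $d_i(t_i(u))\le1$ and $0<x'(u)<\infty$, and there is $c>0$ such that $|x(v)-x(u)|\ge c|v-u|$ for all $v$.*

*Proof.* Monotone functions are differentiable almost everywhere. If $\nu_j$ is absolutely continuous, then $\nu_j([t-\varepsilon,t+\varepsilon])=O(\varepsilon)$ for $\nu_j$-almost every $t$. By (10), $t_*'\ge t_j'>0$ almost everywhere.

Let $3B$ be the union of a dyadic interval $B$ and its two neighbors. The intervals of length $2^{-k}$ with $\nu_i(B)<k^{-2}\nu_i(3B)$ have total mass at most $3k^{-2}$. By the Borel–Cantelli lemma, for $\nu_i$-almost every $t$ and all large $k$, the mass of $B_k(t)$ is between $k^{-2}$ and $1$ times the mass of $[t-2^{-k},t+2^{-k}]$. So almost every $u$ is regular.

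Differentiability and (10) give $d_i\le1$. The function $x$ is a smooth function of $t_*$ with positive derivative, so $0<x'(u)<\infty$. This gives the last inequality for $v$ near $u$, and monotonicity extends it to all $v\in(0,1)$. ∎

Below, constants may depend on $X$, the group and $u$, but not on $n$.

### C.2 The Lower Bound

Let $(X_i)$ be any allocation of $X^{*n}$, with sum $S$. Let $Q_u$ have density proportional to $e^{-S/t_*(u)}$. Under $Q_u$, the sum $S$ has mean $nx(u)$ and variance at most $nR^2$. Moreover $D(Q_u\|P)=n\rho(u)$, where $\rho(u)=I(x(u))$ is non-negative, monotone and bounded. By (1),

$$n\Phi_*(X)=\sum_i\int_0^1\Big(\mathbb E_{Q_u}[X_i]+t_i(u)\,n\rho(u)\Big)du.\tag{11}$$

Fix $i$. Partition the support of $\nu_i$ by the maximal dyadic intervals $B$ of length at most one that satisfy $n|B|\nu_i(B)\le1$. There are finitely many. Their preimages $J=t_i^{-1}(B)$ are intervals that partition $(0,1)$, with $|J|=\nu_i(B)$. Discard those of length zero. Let $J(u)$ be the interval containing $u$, and set

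$$Q_J=\frac1{|J|}\int_JQ_v\,dv,\qquad t_J=\frac1{|J|}\int_Jt_i(v)\,dv.$$

Averaging $D(Q_u\|P)=D(Q_u\|Q_J)+\mathbb E_{Q_u}[\log(dQ_J/dP)]$ over $J$ gives

$$|J|\,D(Q_J\|P)=\int_J\big(n\rho(u)-D(Q_u\|Q_J)\big)du.$$

Now bound $C_{t_i(u)}(X_i)$ by evaluating (1) at $Q_{J(u)}$. This yields

$$\Phi_i(X_i)\le\int_0^1\Big(\mathbb E_{Q_u}[X_i]+t_{J(u)}\,n\rho(u)-t_{J(u)}D(Q_u\|Q_{J(u)})\Big)du.$$

On $J$, the function $t_J-t_i$ has mean zero and absolute value at most $|B|$. Writing $\operatorname{osc}_J$ for the oscillation on $J$, we get

$$\int_J(t_J-t_i)\,n\rho\,du\le n|J||B|\operatorname{osc}_J\rho\le\operatorname{osc}_J\rho.$$

As $\rho$ is monotone, these oscillations sum to at most $\sup\rho$. Comparing with (11),

$$n\Phi_*(X)-\sum_i\Phi_i(X_i)\ge\sum_i\int_0^1t_{J(u)}D(Q_u\|Q_{J(u)})\,du-m\sup\rho,\tag{12}$$

where $J(u)$ and $t_{J(u)}$ depend on $i$ and $n$. The right-hand side depends on the allocation only through the distribution of $S$. It is therefore a lower bound on $n\Phi_*(X)-W(X^{*n})$.

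Fix $i$ and a regular $u$, and write $t=t_i(u)$, $d=d_i(t)$. The interval of the partition that contains $t$ is $B_k(t)$, for the least $k\ge0$ with $2^{-k}\nu_i(B_k(t))\le1/n$. By regularity $2^k=n^{1/(1+d)+o(1)}$. Hence

$$|J(u)|=n^{-d/(1+d)+o(1)},\qquad t_{J(u)}\to t.$$

Consider the event $A=\{|S-nx(u)|\le\sqrt n\log n\}$. Chebyshev's inequality gives $Q_u(A)\to1$. With $c$ from Lemma 4, it also gives

$$Q_v(A)\le\frac{4R^2}{c^2n(v-u)^2}\qquad\text{whenever }|v-u|\ge\frac{2\log n}{c\sqrt n}.$$

Thus $\int_0^1Q_v(A)\,dv=O(\log n/\sqrt n)$, and so $Q_{J(u)}(A)\le n^{-1/2+d/(1+d)+o(1)}$. The data processing inequality for the partition $\{A,A^c\}$ now shows that

$$D(Q_u\|Q_{J(u)})\ge Q_u(A)\log\frac1{Q_{J(u)}(A)}-\log2\ge\Big(\frac{1-d}{2(1+d)}-o(1)\Big)\log n.$$

The integrands in (12) are non-negative, so Fatou's lemma gives

$$\liminf_n\frac{n\Phi_*(X)-W(X^{*n})}{\log n}\ge\kappa.$$

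### C.3 The Upper Bound

Apply the contract of §A.2 to $X^{*n}$, and let $\ell_{i,n}$ be the resulting losses. By (8), $\ell_{i,n}(t_i(u))/\log n$ is bounded above uniformly in $u$ and $n\ge2$. By Lemma 3 and the reverse Fatou lemma, it suffices to show that at each regular $u$, with $t=t_i(u)$ and $d=d_i(t)$,

$$\limsup_n\frac{\ell_{i,n}(t)}{\log n}\le t\Big(\frac12-\frac d{1+d}\Big).\tag{13}$$

For $d=0$ this follows from (8). Suppose $d>0$, and take $h>1/d\ge1$. For small $\delta>0$ we have $\nu_i([t-\delta^h,t+\delta^h])<\delta$, so (10) gives $|t_i(u\pm\delta)-t|>\delta^h$. By Lemma 2,

$$g_i-t\alpha\ge\alpha\delta^h\ \text{ on }[x(u+\delta),x(u+2\delta)],\qquad t\alpha-g_i\ge\alpha\delta^h\ \text{ on }[x(u-2\delta),x(u-\delta)].$$

Both intervals have length $(x'(u)+o(1))\delta$, and $\alpha$ is bounded away from zero on them. By (7) there is $\gamma>0$ such that, for all small $\delta$,

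$$s\ge\gamma\delta^{1+h}\quad\text{outside }[x(u-2\delta),x(u+2\delta)].$$

This last interval has length $O(\delta)$, and $\alpha$ varies by $O(\delta)$ on it. It lies in $(x_0,0)$ for small $\delta$, because $0<\alpha(x(u))\le1/t$.

For $X^{*n}$ the functions $\alpha$ and $s$ become $\alpha(y/n)$ and $ns(y/n)$. Inequality (9) therefore gives

$$e^{\ell_{i,n}(t)/t}=O\Big(1+\delta\sqrt n+\sqrt n\,e^{-\gamma n\delta^{1+h}/t}\Big).$$

Choose $\delta^{1+h}=(\log n)^2/n$. The right-hand side is then at most $n^{1/2-1/(1+h)+o(1)}$. Letting $h$ decrease to $1/d$ proves (13). ∎

## D Proof of Proposition 2

Assume again that $X$ is nonconstant with mean zero. Let $T_1,\dots,T_N$ be the values of $t_*$, and define $x_k$ by $\alpha(x_k)=1/T_k$. Replace $I$ by the maximum of its tangents at these points:

$$\hat I(x)=\max_k\frac{C_{T_k}(X)-x}{T_k}.$$

Bounding the maximum by a sum gives $\mathbb E[e^{\hat I(X)}]\le N$. The function $\hat\alpha=-\hat I'$ is positive and non-increasing, and equals $1/T_k$ near $x_k$. Use the contract $f_i(x)=\int_0^x\hat\alpha\,\theta_i(1/\hat\alpha)\,dy$.

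Suppose $t_*(u)=T_k$. By Lemma 2, the function $f_i+t_i(u)\hat I$ is non-increasing below $x_k$ and non-decreasing above it. Hence

$$C_{t_i(u)}(f_i(X))\ge f_i(x_k)+t_i(u)\hat I(x_k)-t_i(u)\log N.$$

The right-hand sides sum to $C_{T_k}(X)-T_k\log N$. Integrating over $u$ completes the proof. ∎

## E Proofs for Section 4

### E.1 Proof of Theorem 4

Suppose $W(0)=0$, and fix $\tau\in\mathbb R^m_+$. For large $L$, take disjoint events $A_1,\dots,A_m$, each of probability $e^{-L}$. Let $X_i$ equal $L\sum_{j\ne i}\tau_j$ on $A_i$, equal $-L\tau_i$ on each $A_j$ with $j\ne i$, and vanish elsewhere. Then $\sum_iX_i=0$. As $L\to\infty$,

$$\frac{K_a(X_i)}L\to\begin{cases}\big(\sum_{j\ne i}\tau_j-1/a\big)^+&\text{if }a>0,\\[2pt]0&\text{if }a=0,\\[2pt]-\big(\tau_i-1/|a|\big)^+&\text{if }a<0.\end{cases}$$

By bounded convergence, the inequality $\sum_i\Phi_i(X_i)\le0$ implies (3).

Conversely, assume (3), and let $\sum_iX_i=0$. Subtracting means changes neither this sum nor $\sum_i\Phi_i(X_i)$, so assume $\mathbb E[X_i]=0$. Define

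$$q_i(r)=\sup\{-\mathbb E_Q[X_i]:\ D(Q\|P)\le r\},$$

the entropic value-at-risk of Ahmadi-Javid (2012). This function is bounded and non-decreasing. It is concave because $D$ is convex. It satisfies $q_i(0)=0$, and is continuous at zero by Pinsker's inequality. Thus $q_i(r)=\int_0^r\tau_i$ for some non-negative, non-increasing, integrable function $\tau_i$.

For $a<0$, formula (1) gives

$$-K_a(X_i)=\sup_{r\ge0}\Big\{q_i(r)-\frac r{|a|}\Big\}=\int_0^\infty\Big(\tau_i(r)-\frac1{|a|}\Big)^+dr.$$

For $a>0$, we apply (1) to $-X_i=\sum_{j\ne i}X_j$ and obtain

$$K_a(X_i)\le\sup_{r\ge0}\Big\{\sum_{j\ne i}q_j(r)-\frac ra\Big\}=\int_0^\infty\Big(\sum_{j\ne i}\tau_j(r)-\frac1a\Big)^+dr.$$

Integrating with respect to $\mu_i$ and summing,

$$\sum_i\Phi_i(X_i)\le\int_0^\infty\sum_i\Big[\psi_i\Big(\sum_{j\ne i}\tau_j(r)\Big)-\phi_i(\tau_i(r))\Big]dr\le0.$$

Hence $W(0)=0$. ∎

### E.2 Proof of Proposition 3

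By superadditivity, $V(X)=\lim_nW(X^{*n})/n$ exists and is at least $W(X)$. The statistic $V$ is superadditive, and satisfies $V(X^{*n})=nV(X)$ and $V(X+c)=V(X)+c$. Every additive $\Psi\ge W$ satisfies $\Psi\ge V$. It remains to find one that equals $V$ at a given $X$.

Write $K_X$ for the continuous function $a\mapsto K_a(X)$ on $\overline{\mathbb R}$. Theorem 6 of MPST states that if $K_X>K_Y$ everywhere on $\overline{\mathbb R}$, then $X+Z\ge_1Y+Z$ for some bounded independent $Z$. Iterating gives $X^{*n}+Z\ge_1Y^{*n}+Z$, and hence $V(X)\ge V(Y)$. By adding a small constant to $X$, the same conclusion holds whenever $K_X\ge K_Y$.

For a continuous function $f$ on $\overline{\mathbb R}$, define

$$F(f)=\sup\{V(Y)/n:\ n\ge1,\ K_Y\le nf\}.$$

Then $\min f\le F(f)\le\max f$, and $F(K_X)=V(X)$ by the preceding paragraph. The functional $F$ is monotone and commutes with adding constants, so it is continuous. It is superadditive: if $K_Y\le nf$ and $K_{Y'}\le n'f'$, the independent sum $Y^{*n'}+(Y')^{*n}$ is admissible for $f+f'$ with the integer $nn'$. The definition gives $F(kf)\le kF(f)$ for integers $k\ge1$, and superadditivity gives equality. So $F$ is positively homogeneous.

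By the Hahn–Banach theorem there is a linear functional $H\ge F$ with $H(K_X)=F(K_X)$. It is positive and satisfies $H(1)=1$, so it is integration against a probability measure. Then $\Psi(Y)=H(K_Y)$ is a monotone additive statistic with $\Psi\ge W$ and $\Psi(X)=V(X)$. ∎

### E.3 Proof of Theorem 5

Let $Z=X_1+X_2$ and $0<t<T<\infty$. Applying (2) to $-Z$ and $X_2$, with tolerances $T-t$ and $t$, gives

$$K_{1/T}(X_1)+C_t(X_2)\le K_{1/(T-t)}(Z).$$

We have $\Phi_1=\frac12K_{1/3}+\frac12C_3$ and $\Phi_2=\frac12C_1+\frac12C_2$. There are two ways to pair the components of $\Phi_1$ with those of $\Phi_2$. Using this inequality and (2), they give

$$W\le\Psi:=\tfrac12K_{1/2}+\tfrac12C_5,\qquad W\le\Psi':=\tfrac12K_1+\tfrac12C_4.$$

In particular $W$ is finite.

Let $p=e^{-L}$. Write $X=2L\mathbf 1_A$ and $Y=-5L\mathbf 1_B$, for independent events $A$ and $B$ of probability $p$. Then

$$\Psi(X)\le K_{1/2}(X)\le2\log2,\qquad\Psi'(Y)\le\tfrac12C_4(Y)\le-2\log(pe^{5L/4})=-L/2.$$

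Allocate $X+Y$ by setting $X_2=-2L\mathbf 1_{A\cup B}$ and $X_1=X+Y-X_2$. Then $X_1=4L$ on $A\setminus B$, and $X_1\ge-3L\mathbf 1_B$ everywhere. Since $p<\frac12$,

$$\begin{aligned}K_{1/3}(X_1)&\ge3\log\big(p(1-p)e^{4L/3}\big)\ge L-3\log2,\\C_3(X_1)&\ge-3\log(1+pe^L)=-3\log2,\\C_1(X_2)&\ge-\log(1+2pe^{2L})\ge-L-\log3,\\C_2(X_2)&\ge-2\log(1+2pe^L)=-2\log3.\end{aligned}$$

Thus $W(X+Y)\ge-3\log2-\frac32\log3>-4$. Because $W$ is superadditive while $\Psi$ and $\Psi'$ are additive,

$$\Gamma(X^{*n},Y^{*n})\ge n\big(W(X+Y)-\Psi(X)-\Psi'(Y)\big)\ge n\,(L/2-6).$$

The last sentence of the theorem follows by fixing $L>12$ and letting $n\to\infty$. ∎
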